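# A SHORT PROOF AND THE EXACT RANGE OF THE GEORGE–NAIR ERROR ESTIMATE FOR SIMPLIFIED REGULARIZATION IN HILBERT SCALES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

George and Nair (2003) introduced a discrepancy principle for the regularized equation $(A+\alpha L^s)x=\tilde y$, where $A$ is positive, self-adjoint and smoothing of order $a$ in the Hilbert scale generated by $L$. Their main theorem asserts that, for a discrepancy constant above an explicit threshold, the error is $O(\delta^{t/(t+a)})$ for solutions of smoothness $0<t\le s$. We give a short proof for $0<t\le\min\{s,2a\}$, with the same threshold and an explicit constant. In the remaining range $2a<t\le s$ the assertion is false: the same proof gives $O(\delta^{2/3})$, and a diagonal example shows that this order cannot be improved. Apart from the spectral theorem, the only result quoted is the Löwner–Heinz inequality.

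2020 Mathematics Subject Classification: 65J20, 65R30, 47A52

## 1. Introduction

Let $A$ be a bounded, positive, self-adjoint operator on a Hilbert space $H$. We wish to recover the solution $\hat x$ of

$$Ax=y \tag{1.1}$$

from data $\tilde y$ with $\|y-\tilde y\|\le\delta$, where $\delta>0$. Simplified, or Lavrentiev, regularization replaces $A$ by $A+\alpha I$. For a posteriori choices of $\alpha$ in this method, see Nair and Tautenhahn [7] and Plato [9].

Following Natterer's analysis [8] of Tikhonov regularization in Hilbert scales, George and Nair [1] studied the variant $A+\alpha L^s$. In [2] they adapted the monotone error rule of Tautenhahn and Hämarik [10] to it, and in [3] they treated finite-dimensional realizations. Janno and Tautenhahn [6] analysed the same method under Morozov's principle.

The main result of [2], Theorem 4.3, states that the adapted rule gives the optimal order $\delta^{t/(t+a)}$ whenever $\hat x\in H_t$ and $0<t\le s$. Its proof imports norm equivalences for positive and negative operator powers from [1], and applies the moment inequality to a specially constructed operator and vector. The bound used for that vector requires $t\le a$ (see Remark 4.4).

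In this paper we settle the whole range $0<t\le s$. Under the hypotheses of [2], the error is

$$O(\delta^\kappa),\qquad \kappa=\min\Big\{\frac{t}{t+a},\frac23\Big\}$$

(Theorem 4.2). This is the assertion of [2] when $t\le 2a$, and hence all of it when $s\le2a$. For $2a<t\le s$ we disprove that assertion (Theorem 4.3).

The simplification has three parts. A factorization by bounded operators removes the Hilbert scale at the outset, so that no later step converts between norms. The properties of the discrepancy function are then read off from one sequence of moments. Finally, every spectral estimate is an instance of

$$\xi^p\le 1+\xi^q,\qquad \xi\ge0,\quad 0<p\le q, \tag{1.2}$$

and the moment inequality is not needed.

## 2. Preliminaries

Let $L\ge I$ be a densely defined self-adjoint operator in $H$. Write $\|x\|_r=\|L^rx\|$, and $H_r=D(L^r)$ for $r\ge 0$. As in [2], we assume throughout that

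$$c_1\|x\|_{-a}\le\|Ax\|\le c_2\|x\|_{-a},\qquad x\in H, \tag{2.3}$$

with $a>0$ and $0<c_1\le c_2$. Fix $s>0$ and put

$$A_s=L^{-s/2}AL^{-s/2},\qquad R_\alpha=(A_s+\alpha I)^{-1},\qquad G=A_s^{1/(s+a)}.$$

The operator $G$ is bounded, positive and injective, so its positive powers have dense range. For $\alpha>0$, the solution of $(A+\alpha L^s)x=\tilde y$ is

$$\tilde x_\alpha=L^{-s/2}R_\alpha L^{-s/2}\tilde y. \tag{2.4}$$

With $g(\nu)=\max\{c_1^\nu,c_2^\nu\}$, we use the constants

$$M=g\Big(\frac{-s}{2s+2a}\Big),\qquad K_t=g\Big(\frac{s-2t}{2s+2a}\Big).$$

The Löwner–Heinz inequality [5] says that if $P,Q$ are bounded self-adjoint operators with $0\le P\le Q$, then $P^\nu\le Q^\nu$ for $0\le\nu\le1$. Its use in Hilbert scales goes back to [8]. The next proposition is a factorized form of the norm equivalence in [1].

**PROPOSITION 2.1.** *The operator $U=G^{-s/2}L^{-s/2}$ is defined on all of $H$, is bounded and invertible, and satisfies*

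$$\|U\|\le M,\qquad L^{-s/2}=G^{s/2}U=U^*G^{s/2},\qquad UAU^*=G^a. \tag{2.5}$$

*If $0<t\le s$, then every $x\in H_t$ has the form $x=U^*G^tw$ with $\|w\|\le K_t\|x\|_t$.*

*Proof.* By (2.3), $c_1^2L^{-2a}\le A^2\le c_2^2L^{-2a}$. Taking square roots and multiplying on both sides by $L^{-s/2}$ gives $c_1L^{-(s+a)}\le G^{s+a}\le c_2L^{-(s+a)}$. For $0\le r\le s/2$, raising this to the power $2r/(s+a)$ gives

$$c_1^{r/(s+a)}\|L^{-r}x\|\le\|G^rx\|\le c_2^{r/(s+a)}\|L^{-r}x\|,\qquad x\in H.$$

Both $G^r$ and $L^{-r}$ have dense range. Hence $G^rx\mapsto L^{-r}x$ extends to an invertible operator $V_r$ on $H$, with

$$L^{-r}=V_rG^r=G^rV_r^*,\qquad \|V_r\|\le c_1^{-r/(s+a)},\qquad \|V_r^{-1}\|\le c_2^{r/(s+a)}.$$

Thus $U=V_{s/2}^*$, which proves the first two parts of (2.5). The third follows by cancelling $G^{s/2}$ on each side of $G^{s/2}UAU^*G^{s/2}=G^{s+a}$.

Now let $r=|t-s/2|$. If $t\ge s/2$, then $L^{-t}=L^{-s/2}L^{-r}=U^*G^tV_r^*$, and we take $w=V_r^*L^tx$. If $t<s/2$, then $L^{-t}V_rG^r=L^{-s/2}=U^*G^tG^r$. Hence $L^{-t}=U^*G^tV_r^{-1}$, and we take $w=V_r^{-1}L^tx$. $\square$

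## 3. The Discrepancy Principle

For $\tilde y\ne0$, the rule of [2] chooses $\alpha$ from

$$\Phi(\alpha,\tilde y):=\frac{\alpha\|R_\alpha^{3/2}A_s^{-s/(2s+2a)}L^{-s/2}\tilde y\|^2}{\|R_\alpha^{2}A_s^{-s/(2s+2a)}L^{-s/2}\tilde y\|}=c\delta, \tag{3.6}$$

where $c>0$ is fixed. From now on we write

$$z=U\tilde y,\qquad S=\alpha R_\alpha,\qquad m_k=\langle S^kz,z\rangle,$$

so that $\Phi=m_3/\sqrt{m_4}$.

The comparison (3.7) below is the counterpart of one known for Tikhonov regularization, where the monotone error rule lies between the Raus–Gfrerer rule and Morozov's principle (cf. [10]). The monotonicity argument condenses that of [2].

**THEOREM 3.1.** *For $\tilde y\neq0$ and $\alpha>0$,*

$$\|S^{3/2}z\|\le\Phi(\alpha,\tilde y)\le\|Sz\|. \tag{3.7}$$

*Equation (3.6) has a solution $\alpha>0$ if and only if $c\delta<\|z\|$, and the solution is unique.*

*Proof.* The operators $S$ and $I-S=A_sR_\alpha$ are positive and injective, so $0<m_{k+1}<m_k$. The Cauchy–Schwarz inequality gives $m_k^2\le m_{k-1}m_{k+1}$. Hence $m_3\le m_3^2/m_4\le m_2$, which is (3.7).

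Since $\alpha\,dS/d\alpha=S-S^2$, we have $\alpha m_k'=k(m_k-m_{k+1})$. Therefore

$$\alpha\frac{d}{d\alpha}\log\Phi=3\Big(1-\frac{m_4}{m_3}\Big)-2\Big(1-\frac{m_5}{m_4}\Big)\ge1-\frac{m_4}{m_3}>0.$$

By the spectral theorem and the injectivity of $A_s$, both outer terms of (3.7) tend to $0$ as $\alpha\to0$ and to $\|z\|$ as $\alpha\to\infty$. So $\Phi(\cdot,\tilde y)$ maps $(0,\infty)$ bijectively onto $(0,\|z\|)$. $\square$

## 4. Error Estimates

We first record two consequences of (1.2). The first is the standard resolvent bound, and the second is an additive form of interpolation.

**LEMMA 4.1.** *Let $h=\alpha^{1/(s+a)}$. For $0<r\le s+a$, $t>0$, $\varepsilon>0$ and $w\in H$,*

$$\|SG^r\|\le h^r, \tag{4.8}$$

$$\|SG^tw\|\le\varepsilon^t\|w\|+\varepsilon^{-a}\|S^{1+a/t}G^{t+a}w\|. \tag{4.9}$$

*Proof.* We have $S=\sigma(G)$, where $\sigma(\lambda)=(1+(\lambda/h)^{s+a})^{-1}$. Apply (1.2) with $(\xi,p,q)=(\lambda/h,\,r,\,s+a)$ and with $(\xi,p,q)=(\sigma^{1/t}\lambda/\varepsilon,\,t,\,t+a)$. This gives, for $\lambda\ge0$,

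$$\sigma\lambda^r\le h^r,\qquad \sigma\lambda^t\le\varepsilon^t+\varepsilon^{-a}\sigma^{1+a/t}\lambda^{t+a}.$$

The first inequality yields (4.8). Taking $L^2$ norms in the second, with respect to the spectral measure of $G$ associated with $w$, yields (4.9). $\square$

In the main proof, the separation of the data error and the lower bound for $\alpha$ are as in [2].

**THEOREM 4.2.** *Assume (2.3) and $\|A\hat x-\tilde y\|\le\delta$. Let $\hat x\in H_t$ and $\|\hat x\|_t\le\rho$, where $0<t\le s$ and $\rho>0$. Let $\alpha$ solve (3.6) with $c>M$. If $t\le2a$, then*

$$\|\hat x-\tilde x_\alpha\|\le M(2c+M)\Big(\frac{K_t\rho}{c-M}\Big)^{a/(t+a)}\delta^{t/(t+a)}. \tag{4.10}$$

*If $t>2a$, then (4.10) holds with $2a$ in place of $t$, so that the error is $O(\delta^{2/3})$.*

*Proof.* The second statement follows from the first, since $\|\hat x\|_{2a}\le\|\hat x\|_t$ for $t>2a$. So let $t\le2a$. Then $1+a/t\ge3/2$, and (3.7) together with $0\le S\le I$ gives

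$$\|S^{1+a/t}z\|\le c\delta\le\|Sz\|. \tag{4.11}$$

By Proposition 2.1, $\hat x=U^*G^tw$ with $\|w\|\le K_t\rho$, and $e=U(\tilde y-A\hat x)$ satisfies $\|e\|\le M\delta$. From (2.4) and (2.5) we obtain $z=G^{t+a}w+e$ and $\tilde x_\alpha=U^*G^sR_\alpha z$. Since $G^{s+a}R_\alpha=I-S$,

$$\hat x-\tilde x_\alpha=U^*\big(SG^tw-\alpha^{-1}SG^se\big). \tag{4.12}$$

Define $\varepsilon>0$ by $\varepsilon^{t+a}K_t\rho=(c-M)\delta$. By (4.9) and the left half of (4.11),

$$\|SG^tw\|\le\varepsilon^{-a}\big((c-M)\delta+\|S^{1+a/t}(z-e)\|\big)\le2c\delta\varepsilon^{-a}.$$

Since $t\le s$, (4.8) and the right half of (4.11) give $c\delta\le h^{t+a}K_t\rho+M\delta$, that is, $h\ge\varepsilon$. Using (4.8) again,

$$\alpha^{-1}\|SG^se\|\le M\delta h^{-a}\le M\delta\varepsilon^{-a}.$$

Now (4.12) gives $\|\hat x-\tilde x_\alpha\|\le M(2c+M)\delta\varepsilon^{-a}$, which is (4.10). $\square$

We next show that the restriction $t\le2a$ in (4.10) is necessary. The example is in the spirit of the classical saturation result for Tikhonov regularization with Morozov's principle (cf. [4]).

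**THEOREM 4.3.** *Let $a,s>0$, and let $H=\ell^2$ with its standard basis $(u_j)_{j\ge1}$. Let $Lu_j=ju_j$ and $A=L^{-a}$, so that (2.3) holds with $c_1=c_2=1$, and $M=1$. Let $\hat x=y=u_1$, so that $\|\hat x\|_t=1$ for every $t$. For each $c>1$ and $0<\delta<1/c$ there is $\tilde y$ with $\|y-\tilde y\|=\delta$ such that (3.6) has a unique solution $\alpha$, and*

$$\|\hat x-\tilde x_\alpha\|\ge\Big(\frac{c-1}{4}\Big)^{1/3}\delta^{2/3}.$$

*In particular, the estimate $O(\delta^{t/(t+a)})$ of [2, Theorem 4.3] fails for this problem whenever $2a<t\le s$.*

*Proof.* Here $G=L^{-1}$ and $U=I$. Choose $n\ge2$ with $n^{-(s+a)}\le(c-1)\delta$, and put $\tilde y=u_1+\delta u_n$. As $\|\tilde y\|>1>c\delta$, Theorem 3.1 provides a unique $\alpha$. We have $Su_1=\beta u_1$ and $Su_n=\tau u_n$, where

$$\beta=\frac{\alpha}{1+\alpha},\qquad\tau=\frac{\alpha}{n^{-(s+a)}+\alpha}.$$

By (3.7), $c\delta\le\|S\tilde y\|\le\alpha+\delta$. Hence $\alpha\ge n^{-(s+a)}$, and $1/2\le\tau<1$. Equation (3.6) reads

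$$\beta^3+\tau^3\delta^2=c\delta\sqrt{\beta^4+\tau^4\delta^2},$$

and its right side is at least $c\tau^2\delta^2$. Therefore $\beta^3\ge(c-\tau)\tau^2\delta^2\ge(c-1)\delta^2/4$. The first coordinate of $\hat x-\tilde x_\alpha$ is $1-(1+\alpha)^{-1}=\beta$, which proves the claim. $\square$

**REMARK 4.4.** In our notation, the proof of [2, Theorem 4.2] applies the moment inequality to the vector $S^{1-t/a}w$ and bounds its norm by $\|w\|$. For $w\ne0$, that bound holds only if $t\le a$. The proof above also covers $a<t\le2a$ because it bounds $\Phi$ below by $\|S^{3/2}z\|$, where [2] uses the smaller quantity $\|S^2z\|$.

**REMARK 4.5.** The rule (3.6) and the condition $t\le 2a$ enter the proof of (4.10) only through (4.11). Suppose that $\alpha$ is chosen instead from $\|Sz\|=c\delta$, with $c>M$. Then (4.11) holds for every $t>0$, so (4.10) holds for all $0<t\le s$. Since $Sz=U(\tilde y-A\tilde x_\alpha)$, this rule is a weighted form of Morozov's principle, whose order optimality in this range was studied in [6].

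## REFERENCES

[1] S. George and M. T. Nair, *Error bounds and parameter choice strategies for simplified regularization in Hilbert scales*, Integral Equations Operator Theory 29 (1997), 231–242.

[2] S. George and M. T. Nair, *An optimal order yielding discrepancy principle for simplified regularization of ill-posed problems in Hilbert scales*, Int. J. Math. Math. Sci. 2003, no. 39, 2487–2499.

[3] S. George and M. T. Nair, *Optimal order yielding discrepancy principle for simplified regularization in Hilbert scales: finite-dimensional realizations*, Int. J. Math. Math. Sci. 2004, no. 37, 1973–1996.

[4] C. W. Groetsch, *The Theory of Tikhonov Regularization for Fredholm Equations of the First Kind*, Pitman, Boston, 1984.

[5] E. Heinz, *Beiträge zur Störungstheorie der Spektralzerlegung*, Math. Ann. 123 (1951), 415–438.

[6] J. Janno and U. Tautenhahn, *On Lavrentiev regularization for ill-posed problems in Hilbert scales*, Numer. Funct. Anal. Optim. 24 (2003), 531–555.

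[7] M. T. Nair and U. Tautenhahn, *Lavrentiev regularization for linear ill-posed problems under general source conditions*, Z. Anal. Anwendungen 23 (2004), 167–185.

[8] F. Natterer, *Error bounds for Tikhonov regularization in Hilbert scales*, Applicable Anal. 18 (1984), 29–37.

[9] R. Plato, *Converse results, saturation and quasi-optimality for Lavrentiev regularization of accretive problems*, arXiv:1607.04879 (2016).

[10] U. Tautenhahn and U. Hämarik, *The use of monotonicity for choosing the regularization parameter in ill-posed problems*, Inverse Problems 15 (1999), 1487–1505.
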